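# Equivalence of single- and multi-spike networks by a shift of the membrane potential

Claude

*Autonomous unpublished manuscript*

## Abstract

How many multi-spike neurons does it take to imitate a neuron that spikes only once? Dold and Petersen proved that approximation bounds transfer in both directions between single-spike and multi-spike neural networks. In the harder direction, they replace each neuron by a population whose surplus spikes cancel, choose its weights by prime factorisation, and bound its size by counting square-free integers. We show that one neuron is enough: raising its threshold and its baseline potential by the same amount keeps the first spike and puts the second out of reach. This proves the transference principle in a few lines, with no cancellation and no number theory. It also lowers the neuron count in this direction from about $6N_sn/\pi^2$ to $n$, where $N_s$ is the maximum number of spikes per neuron.

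## 1 Introduction

Why should the number of spikes per neuron matter so little for what a spiking neural network (NN) can approximate? That it does matter little is the transference principle of Dold and Petersen [1, Theorem 1]. We give a short proof of this principle, in the following sharper form:

1. A multi-spike NN with $n$ neurons, each firing at most $N_s$ times, is reproduced exactly by a single-spike NN with $N_sn$ neurons.
2. A single-spike NN with $n$ neurons is reproduced exactly by a multi-spike NN with $n$ neurons and the same weights, delays and decoder.

The first statement is the easy one, and we keep the construction of [1] for it. Most of the work in [1] goes into the second. There, a neuron is replaced by copies with thresholds $\vartheta,2\vartheta,\dots,N_s\vartheta$. A linear system indexed by divisibility is solved to cancel all spikes but one, and the copies with non-zero weight are counted using an estimate of Moser and MacLeod [2].

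We replace these steps by one observation. The first spike of a neuron depends only on the *difference* between its threshold and its baseline, whereas the reset subtracts the *whole* threshold. Raising both by the same amount therefore deepens the reset without moving the first spike. Once the reset is deep enough, there is nothing to cancel.

The ingredients are familiar. Describing subtractive reset through equally spaced levels is standard, see for instance [3]. Silencing a neuron after one spike, by a long refractory period or a deep reset, is folklore in time-to-first-spike coding (see [4] for the former). The initial potential is used as a design parameter in [5, 6], and the caption of Figure 1 in [1] mentions adjusting the reset potential as an alternative in the first construction. Our contribution is to use this freedom in the second direction, while keeping the reset equal to the threshold, as the model requires.

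Section 2 fixes the setting, and Section 3 contains the theorem and its complete proof. Section 4 concerns only the scope of the assumptions. In particular, it shows that the theorem as stated in [1] is false if all baselines are frozen at zero, and it proves the weaker form that survives in that case.

## 2 Background

### 2.1 Learning task

A spike train is a finite, possibly empty, non-decreasing sequence of times in $[0,T]$. We identify it with the sum of the Dirac masses at these times, so that adding trains merges them. Let $S_N$ be the set of trains with at most $N$ spikes, and let $S_\infty=\bigcup_N S_N$.

The target is $F=D\circ f$, where $f:S_\infty^{d_{\rm in}}\to S_{N_s}^{d_{\rm out}}$ is time-causal and the decoder $D$ maps $S_{N_s}^{d_{\rm out}}$ to an output space such as $\mathbb R^{d_{\rm dec}}$. Errors are measured in $L^p(\Omega)$ for a set of inputs $\Omega\subseteq S_\infty^{d_{\rm in}}$. An encoder is a map $E$ from data to $S_\infty^{d_{\rm in}}$. Our simulations are exact, so no property of $f$, $D$, $E$ or the measure on $\Omega$ will be needed.

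### 2.2 Spiking neuron models

We consider the neurons of [1, Section 2.2], which are specified by three conditions:

1. The neuron fires when its potential $u$ reaches a constant threshold $\vartheta>0$.
2. Each spike shifts the subsequent course of $u$ by the constant $-\vartheta$ and has no other effect on it.
3. The input current does not depend on $u$.

By conditions 2 and 3, after $k$ spikes we have $u=v-k\vartheta$. Here the *free potential* $v$ is the potential that the same input $I$ would produce without any reset. We write

$$v=b+G[I],$$

where $b<\vartheta$ is the *baseline* at which the neuron rests, and $G[I]$ is its causal, right-continuous response to the input. Threshold and baseline are parameters of the individual neuron, and conditions 1–3 hold for every choice of them. The dynamics $G$ are arbitrary and will never be changed.

Define the hitting times

$$\tau(c)=\inf\{t\in[0,T]:v(t)\ge c\},\qquad \inf\emptyset=\infty .$$

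After $k-1$ spikes, $u$ reaches $\vartheta$ exactly when $v$ reaches $k\vartheta$, and $v$ cannot reach this level before it reaches the lower ones. Hence

$$\text{the $k$-th spike of a multi-spike neuron occurs at }\tau(k\vartheta). \tag{1}$$

The value $\infty$ means that the spike does not occur, and a jump of $v$ across several levels gives coincident spikes. A single-spike neuron emits only the spike at $\tau(\vartheta)$.

### 2.3 Network architectures

As in [1], networks are layered, connections may run within or between layers, no neuron connects to itself, and weights satisfy $|w_{ij}|\le B$. With delays $\delta_{ij}\ge0$, neuron $i$ receives

$$I_i=\sum_j w_{ij}\,s_j(\,\cdot-\delta_{ij}), \tag{2}$$

where $s_j$ runs over the input trains and the trains of the other neurons.

Call an assignment of trains to the neurons *consistent* if each neuron, given the input (2), emits the train assigned to it. Treating networks as functions, as [1] does, presupposes that their dynamics are well posed: the activity of a network is its unique consistent assignment. Uniqueness is automatic for feedforward networks. It also holds whenever $G[I](t)$ depends only on input before $t$, since two consistent assignments then cannot have a first time of disagreement.

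### 2.4 Bounded number of spikes

The standing assumption of [1, Section 2.4] is that multi-spike neurons fire at most $N_s$ times in $[0,T]$. We need only the instance used in the proofs there. For every input in $\Omega$, each neuron $i$ of the given network, when run as a multi-spike neuron on its input $I_i$, fires at most $N_s$ times. By (1), this says

$$\tau_i\big((N_s+1)\vartheta_i\big)=\infty. \tag{3}$$

## 3 Results

**Theorem 1 (Transference principle).** *In the setting of Section 2, let $n,L\in\mathbb N$, $p\in(0,\infty]$ and $\epsilon\ge0$.*

1. *Suppose that a multi-spike NN $\Psi$ with $n$ neurons and $L$ layers satisfies $\|F-D\circ\Psi\|_{L^p(\Omega)}\le\epsilon$. Then $\|F-D'\circ\Phi\|_{L^p(\Omega)}\le\epsilon$ for some decoder $D'$ and some single-spike NN $\Phi$ with $L$ layers and $N_sn$ neurons.*
2. *Suppose that a single-spike NN $\Phi$ with $n$ neurons and $L$ layers satisfies $\|F-D\circ\Phi\|_{L^p(\Omega)}\le\epsilon$. Then $\|F-D\circ\Psi\|_{L^p(\Omega)}\le\epsilon$ for some multi-spike NN $\Psi$ with $L$ layers and $n$ neurons.*

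The second part of [1, Theorem 1] allows $\alpha N_sn$ neurons, with $\alpha\le\min(1,\,6/\pi^2+1/\sqrt{N_s})$ for $N_s\ge1$ and $\alpha<6/\pi^2+1/(2\sqrt{N_s})$ for $N_s\ge8$. We obtain $\alpha=1/N_s$. This meets both bounds, because $1/N_s\le1/\sqrt{N_s}\le1$ and $1/8<6/\pi^2$.

The two corollaries of [1] carry over with the improved count.

**Corollary 1 (Lower bounds).** *Fix $L$, and let $D'$ be the decoder constructed below.*

1. *A lower bound on the error of all multi-spike NNs with at most $n$ neurons and decoder $D$ also holds for all single-spike NNs with at most $n$ neurons and decoder $D$.*
2. *A lower bound on the error of all single-spike NNs with at most $N_sn$ neurons and decoder $D'$ also holds for all multi-spike NNs with at most $n$ neurons and decoder $D$.*

**Corollary 2 (Encoders).** *Theorem 1 and Corollary 1 remain true when the target and the networks are precomposed with an encoder taking values in $\Omega$.*

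### 3.1 Proofs

Fix an input in $\Omega$, and let $s_i$, $I_i$, $v_i$ and $\tau_i$ refer to neuron $i$ of the given network. In each part, we build a new network that does not depend on this input and exhibit a consistent assignment for it.

**Proof of the first part.** Following [1], replace neuron $i$ by single-spike copies $(i,1),\dots,(i,N_s)$ in the same layer, where $(i,k)$ has threshold $k\vartheta_i$. Each connection $j\to i$ is repeated, with its weight and delay, from every copy of $j$ to every copy of $i$. Input channels are not copied. This preserves the weight bound and creates no self-connections.

Assign to $(i,k)$ the $k$-th spike of $s_i$, if there is one. By (3), the trains assigned to the copies of any neuron $j$ add up to $s_j$. So $(i,k)$ receives $I_i$ and fires at $\tau_i(k\vartheta_i)$, which by (1) is its assigned spike. The assignment is thus consistent. If $A$ merges the trains of the copies of each output neuron, then $A\circ\Phi=\Psi$ on $\Omega$. Take $D'=D\circ A$. ∎

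**Proof of the second part.** Obtain $\Psi$ from $\Phi$ by making every neuron $i$ a multi-spike neuron and adding $(N_s-1)\vartheta_i$ to both its baseline and its threshold.

Assign to each neuron the train $s_i$ that it has in $\Phi$. Neuron $i$ then receives $I_i$, so its free potential is $v_i+(N_s-1)\vartheta_i$, while its threshold is $N_s\vartheta_i$. By (1), its $k$-th spike occurs when $v_i+(N_s-1)\vartheta_i$ first reaches $kN_s\vartheta_i$, that is, at

$$\tau_i\big(\vartheta_i+(k-1)N_s\vartheta_i\big).$$

For $k=1$ this is $\tau_i(\vartheta_i)$, as in $\Phi$. For $k\ge2$ it is $\infty$, by (3). The assignment is thus consistent, and $\Psi=\Phi$ on $\Omega$. ∎

**Corollaries.** Both constructions preserve the decoded output at every point of $\Omega$. They therefore preserve the error exactly, with or without an encoder, which gives both corollaries. ∎

## 4 Limitations

The proof treats the baseline as a neuron parameter, and it takes the offset in condition 2 to be constant in time. We show that the theorem of [1] can fail if either is given up.

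**Frozen baselines.** If all baselines must be zero, the second part fails with the same decoder, however many neurons are allowed.

Take the simple spike response model, in which a spike arriving at time $t'$ with weight $w$ adds $w\max(0,t-t')$ to the potential. Let $T=B=1$, $N_s=2$ and $p=\infty$, and let $D$ count spikes. Let $\Omega$, with the counting measure, consist of the trains of $m$ spikes at time $1-x/m$, for $m\ge11$ and $x\in\{5,11\}$. Let $f=\Phi$ be one single-spike neuron with weight $1$ and threshold $4$. Its free potential rises to $x\in(4,12)$, so (3) holds and $F=1$ on $\Omega$.

Now consider any fixed multi-spike NN with zero baselines and at most two spikes per neuron. Nothing fires before the input arrives, so the other neurons contribute $O(1/m)$ to the potential of the output neuron. A delayed connection has no effect for large $m$. Hence the maximum of the output neuron's free potential tends to $wx$ as $m\to\infty$, where $w$ is the positive part of its undelayed weight from the input (zero if there is none). Let $\vartheta$ be its threshold. If it fires on all inputs with $x=5$, then $5w\ge\vartheta$. It follows that $11w>2\vartheta$, so it fires twice for $x=11$ and large $m$. The error is at least $1$, whereas that of $\Phi$ is $0$.

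The proof in [1] does not move baselines, and it avoids this obstruction by choosing a decoder that retains only first spikes. With that change of decoder, the statement does hold for zero baselines. For completeness, here is the argument of [1] in our notation.

Give neuron $i$ one copy with threshold $k\vartheta_i$ for each square-free $k\le N_s$, and multiply the outgoing weights of this copy by the Möbius function $\mu(k)=\pm1$. By (1), on input $I_i$ the copies fire at the level $m\vartheta_i$, for $m\le N_s$, with total factor

$$\sum_{k\mid m}\mu(k)=\prod_{q\mid m,\ q\text{ prime}}(1-1).$$

This is $1$ for $m=1$ and $0$ otherwise, and by (3) no higher level is reached. All inputs (2) are therefore preserved, and the decoder reads the first spike of the copy $k=1$ of each output neuron. The number of square-free $k\le N_s$ is at most $N_s$. By [2], it is less than $6N_s/\pi^2+\sqrt{N_s}$, and less than $6N_s/\pi^2+\sqrt{N_s}/2$ for $N_s\ge8$. The first part of Theorem 1 does not move baselines and needs no change.

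**Decaying resets.** Leaky integrate-and-fire neurons are listed as examples in [1]. They satisfy condition 2 if the reset is a lasting offset, but not if the reset leaks away with the potential. In the latter case (1) fails, and with it both constructions of [1].

The first part can then be false. Let the response to a spike be $K(t)=4^{1-t}$ for $t\ge1$ and $0$ before, let resets decay like $4^{-t}$, and take $T=7/4$. No neuron fires before time $1$, so no neuron affects another within $[0,T]$. The inputs $(0,0)$ and $(0,0,\tfrac12)$ produce the responses $2K(t)$ and $2K(t)+K(t-\tfrac12)$. Both responses vanish before time $1$, equal $2$ at time $1$, and stay in $[0,2]$. Every single-spike neuron, and hence every single-spike NN, therefore behaves identically on the two inputs. Yet a multi-spike neuron with weight $1$, baseline $0$ and threshold $0.9$ fires twice on the first and three times on the second.

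Our proof of the second part does extend to resets that decay like $e^{-\lambda t}$, for finite $T$. The spike bound still gives $v<(N_s+1)\vartheta$. Put $\Theta=N_s\vartheta e^{\lambda T}$, and raise baseline and threshold by $\Theta-\vartheta$. The first spike is unchanged, and at least $N_s\vartheta$ of its reset remains until time $T$. After that spike, the potential stays below $(N_s+1)\vartheta+(\Theta-\vartheta)-N_s\vartheta=\Theta$, so the neuron does not fire again.

Like [1], we make no claim about hard refractory periods or adaptive thresholds.
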